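\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ch}{\mathcal{N}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\kb}[1]{|#1\rangle\langle#1|}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}

\begin{document}
\title{Short Proofs of the Capacity Theorems with Unreliable Entanglement Assistance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shared entanglement raises the capacity of a quantum channel, but it may never reach the receiver. Pereg, Deppe, and Boche characterized the tradeoff between the rate that survives such a failure and the additional rate that is delivered otherwise. We give short proofs of their regularized formulas for the classical and quantum capacity regions, for every finite-dimensional memoryless channel and under worst-case error criteria. The excess information is carried by the sender's choice among identical copies of an entangled state. This choice has no effect on a receiver without assistance, and a receiver with assistance finds it by testing the copies in turn. Achievability of the classical region then follows from Pythagoras' theorem and the weak law of large numbers. The quantum region needs, in addition, one second-moment computation, Uhlmann's theorem, and teleportation. No earlier coding theorem is assumed. The codes consume exponentially many entangled copies, which the model permits.
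\end{abstract}

\section{Introduction}

Entanglement between a sender and a receiver can increase the rate of communication over a noisy quantum channel \cite{BSST}. A code that depends on it, however, may convey nothing if the receiver's share is lost. Following classical models of cooperation links that may be absent \cite{HS}, Pereg, Deppe, and Boche \cite{PDB} studied codes that tolerate this loss. Alice encodes without knowing whether Bob holds his share. Bob does know. He always recovers a message at the \emph{guaranteed rate} $R$, and if he holds his share he recovers a second message at the \emph{excess rate} $R'$.

The main result of \cite{PDB} is a regularized formula for the region of achievable pairs $(R,R')$, and a companion theorem treats quantum messages. The difficulty is achievability, since Alice must write the excess message without harming the guaranteed one. In \cite{PDB} she does so with random Heisenberg--Weyl operators on conditional type classes, which are shown to act as though they were applied on Bob's side. The error analysis combines the Holevo--Schumacher--Westmoreland (HSW) theorem, the quantum packing lemma, and the gentle measurement lemma. The quantum theorem has a separate proof, with four applications of the decoupling theorem and three estimates of smooth min-entropies.

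In this paper, both theorems are proved in full by a shorter route. We use the position-based coding of Anshu, Jain, and Warsi \cite{AJW}. The parties share $L$ identical copies of an entangled state, and Alice encodes the guaranteed message using copy number $j$. The number $j$ is the excess message. Since the copies are identical, the channel input does not depend on $j$, so there is nothing to prove about its effect on the unassisted receiver.

Consider, for example, $n$ uses of a noiseless qubit channel, where each copy consists of $n$ Bell pairs and Alice sends her half of copy $j$. Without his halves, Bob sees a maximally mixed state. With them, he tests each copy for being maximally entangled with the received qubits. The right copy passes with certainty and a wrong one with probability $4^{-n}$. This gives the excess rate of super-dense coding.

For a general channel, Bob first tests the classical codewords one after another and then, if he has them, the copies. The two stages form a single list of projective tests, so one application of an inequality of Sen \cite{Sen} bounds the error in both scenarios. For quantum messages, $j$ is the classical outcome of a teleportation. The assisted message then needs no decoupling, and one estimate yields both the encoder and the unassisted decoder.

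\section{Definitions and Related Work}

\subsection{Notation and Information Measures}
All systems are finite-dimensional and logarithms are to base $2$. We write $|A|$ for the dimension of $A$, $\pi_A$ for its maximally mixed state, and $\ket{\Phi}$ for a maximally entangled state. For a vector $\ket v$, not necessarily normalized, $v=\kb v$. Subscripts indicate marginals, and identity factors are omitted. With $H$ the von Neumann entropy, $H(A|B)=H(AB)-H(B)$, $I(A;B)=H(A)-H(A|B)$, $I(A;B|C)=H(A|C)-H(A|BC)$, and $I(A\rangle B)=-H(A|B)$.

\subsection{Coding with Unreliable Assistance}
Let $\ch_{A\to B}$ be a quantum channel. A code of length $n$ uses $\ch^{\otimes n}$ and a pure state $\Psi_{G_AG_B}$ of unrestricted finite dimension, where Alice holds $G_A$ and Bob may or may not hold $G_B$. The definitions are those of \cite{PDB}.

\begin{definition}[Classical codes]
A classical code has messages $m\in[1:N]$ and $j\in[1:L]$, encoding channels $\mathcal F^{m,j}_{G_A\to A^n}$, a measurement on $B^n$ that estimates $m$, and a measurement on $B^nG_B$ that estimates $(m,j)$. Its error is the largest probability of a wrong estimate, over all $(m,j)$ and both measurements. A pair $R,R'\ge0$ is achievable if, for all $\eps,\delta>0$ and all large $n$, there is a code of error at most $\eps$ with $\log N\ge n(R-\delta)$ and $\log L\ge n(R'-\delta)$. The achievable pairs form the region $\mathcal C_{\mathrm{EA*}}(\ch)$.
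\end{definition}

\begin{definition}[Quantum codes]
A quantum code has message systems $M$ and $\bar M$, an encoding channel $M\bar MG_A\to A^n$, and decoding channels $B^n\to M$ and $B^nG_B\to\bar M$. It has error at most $\eps$ if, for every pure input $\theta_{MK}\otimes\xi_{\bar M\bar K}$ with arbitrary references $K,\bar K$, the first decoder reproduces $\theta_{MK}$ and the second reproduces $\xi_{\bar M\bar K}$, each within $\eps$ in the distance $\frac12\|\cdot\|_1$. A pair $(Q,Q')$ with $Q\ge0$ and $Q+Q'\ge0$ is achievable if, for all $\eps,\delta>0$ and all large $n$, there is such a code with $\log|M|\ge n(Q-\delta)$ and $\log|\bar M|\ge n(Q+Q'-\delta)$. The achievable pairs form the region $\mathcal Q_{\mathrm{EA*}}(\ch)$.
\end{definition}

The slack $\delta$ is the usual one, and it appears in \cite[App.~C]{PDB} as well. It makes both regions closed, so we display the closure that is implicit in the formulas of \cite{PDB}.

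\subsection{Related Work}
The theorems, the order of the two decoding stages, and the converse arguments are due to \cite{PDB}. Later work on entanglement-breaking channels \cite{Pereg} and on secrecy \cite{LP} builds on the achievability proof given there; see \cite{NP} for a recent account of the model. We know of no other proof of either theorem.

The tools that we use are also known, and the contribution is to combine them for this problem. Position-based coding \cite{AJW} was paired with sequential decoding for reliable assistance in \cite{OMW}, and was used in layered codes in \cite{Salek}. Cheng \cite{Cheng} gave a very short analysis of it through the pretty-good measurement. We use projective tests because they also control the disturbance between the two stages. Lemma~\ref{lem:sen} and its proof are Sen's \cite[Lemmas 2--3]{Sen}. Lemma~\ref{lem:test} is a case of the direct part of quantum Stein's lemma \cite{HP}, proved by the two-projector method of Bjelakovi\'c and Siegmund-Schultze \cite{BS}. Lemma~\ref{lem:dec} adapts the second-moment arguments of \cite{HHWY,HLW}. Restricting a quantum code to a subspace to obtain a worst-case guarantee goes back to \cite{BKN}, and halving an assisted classical rate by teleportation appears in \cite{BSST}.

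\section{Results}

\subsection{Classical Communication}
Given a distribution $p_X$ on a finite set, a state $\varphi_{A_0A_1}$, and channels $\mathcal F^{(x)}_{A_0\to A}$, let
\begin{equation}
\omega^x_{A_1B}=(\ch\circ\mathcal F^{(x)})(\varphi_{A_0A_1}),\qquad
\omega_{XA_1B}=\sum_x p_X(x)\kb x\otimes\omega^x_{A_1B}.
\end{equation}
Let $\mathcal R_{\mathrm{EA*}}(\ch)$ be the union, over all these choices, of the pairs with
\begin{equation}
0\le R\le I(X;B)_\omega,\qquad 0\le R'\le I(A_1;B|X)_\omega .
\end{equation}

\begin{theorem}[see \cite{PDB}]\label{thm:C}
For every finite-dimensional channel $\ch$,
\[
\mathcal C_{\mathrm{EA*}}(\ch)=\overline{\bigcup_{n\ge1}\tfrac1n\mathcal R_{\mathrm{EA*}}(\ch^{\otimes n})}.
\]
\end{theorem}
The proof is in Appendix~\ref{app:C}. Its only prerequisites from this paper are Lemmas~\ref{lem:sen} and~\ref{lem:test}.

\subsection{Quantum Communication}
Let $\mathcal L_{\mathrm{EA*}}(\ch)$ be the union, over all states $\varphi_{A_1A_2A}$, of the pairs with
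\begin{equation}\label{eq:L}
0\le Q\le\min\{I(A_1\rangle B)_\omega,\,H(A_1|A_2)_\omega\},\qquad
0\le Q+Q'\le\tfrac12I(A_2;B)_\omega,
\end{equation}
where $\omega_{A_1A_2B}=\ch(\varphi_{A_1A_2A})$.

\begin{theorem}[see \cite{PDB}]\label{thm:Q}
For every finite-dimensional channel $\ch$,
\[
\mathcal Q_{\mathrm{EA*}}(\ch)=\overline{\bigcup_{n\ge1}\tfrac1n\mathcal L_{\mathrm{EA*}}(\ch^{\otimes n})}.
\]
\end{theorem}
The proof is in Appendix~\ref{app:Q}. It applies unchanged if $Q'\ge0$ is required on both sides.

\begin{remark}\label{rem:min}
The term $H(A_1|A_2)$ in \eqref{eq:L} is redundant. Indeed, $H(A_1|A_2)+H(A_1|B)\ge0$ by the weak monotonicity form of strong subadditivity, so the minimum always equals $I(A_1\rangle B)$. Accordingly, the encoder in Appendix~\ref{app:Q} needs no estimate of its own.
\end{remark}

\section{Summary and Discussion}
Both capacity theorems follow by placing the excess information in the choice of an entangled copy. In the classical case, this removes the type classes, the encoding unitaries, and the reduction to isometric encoders. Two instances of one binary test replace the HSW theorem and the packing lemma, and no gentle measurement step is needed. In the quantum case, one variance computation replaces the four decoupling bounds and the min-entropy estimates.

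The price is entanglement. Our codes share a number of copies that is exponential in $n$, whereas the codes of \cite{PDB} use $O(n)$ ebits. Neither capacity region restricts this resource, so the theorems are unaffected. The proofs here do not address a limited entanglement rate.

\appendices

\section{Information-Theoretic Tools}

\subsection{Projective Tests}
To \emph{test} a projector $T$ is to measure $\{T,\one-T\}$. The test \emph{accepts} on the outcome $T$.

\begin{lemma}[see \cite{Sen}]\label{lem:sen}
For projectors $\Pi_1,\dots,\Pi_k$ and a vector $\ket v$,
\begin{equation}\label{eq:pyth}
\big\|\ket v-\Pi_k\cdots\Pi_1\ket v\big\|^2\le\sum_{i=1}^k\big\|(\one-\Pi_i)\ket v\big\|^2 .
\end{equation}
Hence, if $\Pi_1,\dots,\Pi_k$ are tested in order on a state $\rho$, all of them accept except with probability at most $2\sqrt{\sum_i\Tr(\one-\Pi_i)\rho}$.
\end{lemma}
\begin{proof}
The vector on the left of \eqref{eq:pyth} is the sum of the orthogonal vectors $(\one-\Pi_k)\ket v$ and $\Pi_k(\ket v-\Pi_{k-1}\cdots\Pi_1\ket v)$. Pythagoras' theorem and induction give \eqref{eq:pyth}. If $\ket v$ purifies $\rho$ and $\ket w=\Pi_k\cdots\Pi_1\ket v$, the failure probability is $1-\|\ket w\|^2\le2(1-\|\ket w\|)\le2\|\ket v-\ket w\|$.
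\end{proof}

Let $\rho$ and $\sigma$ be states with $\operatorname{supp}\rho\subseteq\operatorname{supp}\sigma$, and put $h=-\Tr\rho\log\sigma$. Measuring $\rho^{\otimes n}$ in a product eigenbasis of $\sigma^{\otimes n}$ gives an eigenvalue $\lambda$ for which $-\log\lambda$ is a sum of $n$ i.i.d.\ variables of mean $h$. By the weak law of large numbers, for each $\delta>0$ the spectral projectors
\begin{equation}\label{eq:lln}
\{\sigma^{\otimes n}\le2^{-n(h-\delta)}\}\quad\text{and}\quad\{\sigma^{\otimes n}\ge2^{-n(h+\delta)}\}
\end{equation}
accept $\rho^{\otimes n}$ with probability tending to $1$. The second has rank at most $2^{n(h+\delta)}$.

\begin{lemma}\label{lem:test}
For a state $\rho_{AB}$ and a real number $r<I(A;B)_\rho$, there are projectors $T=T_n$ on $A^nB^n$ such that
\[
\Tr(\one-T)\rho_{AB}^{\otimes n}+2^{nr}\,\Tr T(\rho_A\otimes\rho_B)^{\otimes n}\longrightarrow0 .
\]
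If $A$ or $B$ contains a classical register $X$, then $T$ is block diagonal in the value of $X^n$.
\end{lemma}
\begin{proof}
Let $\sigma=\rho_A\otimes\rho_B$, so that $-\Tr\rho\log\sigma=H(A)+H(B)$. Choose $\delta>0$ with $r+2\delta<I(A;B)$. Put
\[
\Pi=\{\sigma^{\otimes n}\le2^{-n(H(A)+H(B)-\delta)}\},\qquad
P=\{\rho^{\otimes n}\ge2^{-n(H(AB)+\delta)}\},
\]
and let $T$ project onto the range of $\Pi P$. Then $T\preceq\Pi$ and $\operatorname{rank}T\le\operatorname{rank}P$, which gives $\Tr T\sigma^{\otimes n}\le2^{-n(I(A;B)-2\delta)}$. Let $\ket v$ purify $\rho^{\otimes n}$. Since $(\one-T)\Pi P=0$, we have $\|(\one-T)\ket v\|\le\|\ket v-\Pi P\ket v\|$, and this tends to zero by \eqref{eq:pyth} and \eqref{eq:lln}. If $X$ is classical, then $\rho^{\otimes n}$ and $\sigma^{\otimes n}$ are block diagonal, and hence so are $P$, $\Pi$, and $T$.
\end{proof}

\subsection{Decoupling by Random Phases}
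This subsection is used only for Theorem~\ref{thm:Q}.

\begin{lemma}\label{lem:dec}
Let $\ket\omega_{A_1BF}$ be a pure state, and let $K$ have dimension $d=O(2^{nq})$, where $q<I(A_1\rangle B)_\omega$. Let $Z:A_1^n\to K$ be a matrix with independent entries, each uniform on the complex circle of radius $d^{-1/2}$. Then $\ket\chi=Z\ket\omega^{\otimes n}$ satisfies
\[
\E\,\chi_{B^nF^n}=\omega_{BF}^{\otimes n},\qquad
\E\big\|\chi_{KF^n}-\pi_K\otimes\omega_F^{\otimes n}\big\|_1\longrightarrow0 .
\]
\end{lemma}
\begin{proof}
Since $\E Z_{ka}\bar Z_{lb}=\delta_{kl}\delta_{ab}/d$, every operator $O$ on $A_1^n$ and further systems satisfies $\E ZOZ^\dagger=\pi_K\otimes\Tr_{A_1^n}O$. This proves the first claim. Splitting a Hermitian $O$ into its positive and negative parts, it also gives $\E\|ZOZ^\dagger\|_1\le\|O\|_1$.

Choose $\delta>0$ with $q+2\delta<I(A_1\rangle B)=H(B)-H(F)$. Put
\[
\Pi=\{\omega_B^{\otimes n}\le2^{-n(H(B)-\delta)}\},\qquad
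P=\{\omega_F^{\otimes n}\ge2^{-n(H(F)+\delta)}\},\qquad
\ket v=\Pi P\ket\omega^{\otimes n}.
\]
By \eqref{eq:pyth} and \eqref{eq:lln}, $\|v-\omega^{\otimes n}\|_1\to0$. It therefore suffices to show that $\E\|Y\|_1\to0$, where $Y=Zv_{A_1^nF^n}Z^\dagger-\pi_K\otimes v_{F^n}$. Writing $v_{A_1^nF^n}=\sum_{a,b}\ket a\bra b\otimes v^{ab}$, we have
\[
Y=\sum_{(k,a)\ne(l,b)}Z_{ka}\bar Z_{lb}\,\ket k\bra l\otimes v^{ab}.
\]
The coefficients in this sum are mutually orthogonal random variables of modulus $1/d$. Thus
\[
\E\Tr Y^2\le\sum_{a,b}\|v^{ab}\|_2^2=\Tr v_{A_1^nF^n}^2=\Tr v_{B^n}^2\le2^{-n(H(B)-\delta)},
\]
where the last two steps use that $v$ has rank one and that $v_{B^n}\preceq\Pi\omega_B^{\otimes n}\Pi$. Finally, $Y$ is supported on the range of $\one_K\otimes P$. By the Cauchy--Schwarz inequality, $(\E\|Y\|_1)^2\le d\,2^{n(H(F)+\delta)}\,2^{-n(H(B)-\delta)}\to0$.
\end{proof}

We also use Uhlmann's theorem \cite{Uhlmann}, combined with the Powers--St{\o}rmer inequality \cite{PS}. For vectors $\ket a_{CD}$ and $\ket b_{CD'}$ of any norm, with $|D|\le|D'|$, there is an isometry $V:D\to D'$ such that
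\begin{equation}\label{eq:uhl}
\big\|V\ket a-\ket b\big\|^2=\Tr a+\Tr b-2\big\|\sqrt{a_C}\sqrt{b_C}\big\|_1\le\|a_C-b_C\|_1 .
\end{equation}

\section{Proof of Theorem~\ref{thm:C}}\label{app:C}

\subsection{Achievability Proof}
It suffices to achieve $\mathcal R_{\mathrm{EA*}}(\ch)$. Indeed, the capacity region is closed, and a code of length $\lfloor n/k\rfloor$ for $\ch^{\otimes k}$ is a code of length $n$ for $\ch$.

Fix $p_X$, $\varphi_{A_0A_1}$, and $\{\mathcal F^{(x)}\}$. We may take $\varphi$ pure, by giving Alice a purifying system that she ignores. Let $r<I(X;B)_\omega$ and $r'<I(A_1;B|X)_\omega$ be real numbers, and set $N=\lceil2^{nr}\rceil$ and $L=\lceil2^{nr'}\rceil$. Write $G=A_1^n$, $\gamma_G=\varphi_{A_1}^{\otimes n}$, and $\omega^{\bx}_{GB^n}=\bigotimes_i\omega^{x_i}_{A_1B}$. The marginal of $\omega^{\bx}$ on $G$ is $\gamma$ for every sequence $\bx$.

\subsubsection{Code Construction}
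Apply Lemma~\ref{lem:test} to the pair $(X,B)$ at rate $r$, and to the pair $(A_1,XB)$ at rate $r'$. The latter is allowed because $I(A_1;XB)\ge I(A_1;B|X)$. The diagonal blocks of the two tests are projectors $S_{\bx}$ on $B^n$ and $T_{\bx}$ on $GB^n$. For independent $\bx,\by\sim p_X^{n}$, the lemma says that
\begin{align}
\alpha_n&=\E\big[\Tr(\one-S_{\bx})\omega^{\bx}_{B^n}+2^{nr}\Tr S_{\by}\,\omega^{\bx}_{B^n}\big]\longrightarrow0,\\
\beta_n&=\E\big[\Tr(\one-T_{\bx})\omega^{\bx}_{GB^n}+2^{nr'}\Tr T_{\bx}(\gamma\otimes\omega^{\bx}_{B^n})\big]\longrightarrow0 .
\end{align}
Draw $2N-1$ codewords $\bx_m$ independently from $p_X^n$, and define
\begin{equation}\label{eq:em}
e_m=\sum_{l\ne m}\Tr S_{\bx_l}\omega^{\bx_m}_{B^n}+\Tr(\one-S_{\bx_m})\omega^{\bx_m}_{B^n}
+(L-1)\Tr T_{\bx_m}(\gamma\otimes\omega^{\bx_m}_{B^n})+\Tr(\one-T_{\bx_m})\omega^{\bx_m}_{GB^n}.
\end{equation}
Since $N-1\le2^{nr}$ and $L-1\le2^{nr'}$, we have $\E e_m\le\eta_n:=2\alpha_n+\beta_n$. Fix a codebook in which the average of $e_m$ is at most $\eta_n$, and keep the $N$ codewords with the smallest values. Each of these has $e_m\le2\eta_n$, and discarding the others only removes terms from \eqref{eq:em}.

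\subsubsection{Encoder}
The parties share $L$ copies of $\varphi^{\otimes n}$, with Bob's halves denoted by $G_1,\dots,G_L$. To send $(m,j)$, Alice applies $\bigotimes_i\mathcal F^{(x_{m,i})}$ to her half of copy $j$ and transmits the result. The state of $B^nG_1\cdots G_L$ is then
\begin{equation}\label{eq:state}
\omega^{\bx_m}_{G_jB^n}\otimes\bigotimes_{i\ne j}\gamma_{G_i}.
\end{equation}

\subsubsection{Decoder}
Bob tests $S_{\bx_1},S_{\bx_2},\dots$ on $B^n$ and stops at the first acceptance, whose index is $\hat m$. If he has assistance, he then tests $T_{\bx_{\hat m}}$ on $G_1B^n,G_2B^n,\dots$ and again stops at the first acceptance, whose index is $\hat\jmath$. If a search ends without acceptance, he takes the index $1$.

\subsubsection{Error Analysis}
Let $T^{(i)}$ denote $T_{\bx_m}$ acting on $G_iB^n$. With assistance, Bob is correct whenever his successive outcomes are
\[
\one-S_{\bx_1},\ \dots,\ \one-S_{\bx_{m-1}},\ S_{\bx_m},\quad
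\one-T^{(1)},\ \dots,\ \one-T^{(j-1)},\ T^{(j)} .
\]
Without assistance, he is correct whenever the first $m$ of these outcomes occur. In the state \eqref{eq:state}, the marginal on $G_iB^n$ is $\gamma\otimes\omega^{\bx_m}_{B^n}$ for each $i\ne j$. So for either list, the sum in Lemma~\ref{lem:sen} is at most $e_m$. Both error probabilities are therefore at most $2\sqrt{2\eta_n}$ for every $(m,j)$, and this tends to zero.

\subsection{Converse Proof}
Take a code of length $n$ and error at most $\eps$. Let $X$ be uniform on $[1:N]$, and let $J,J'$ be two classical registers holding the same uniform $j\in[1:L]$. Set $A_0=G_AJ$ and $A_1=G_BJ'$, and let $\mathcal F^{(m)}$ read $j$ from $J$ and apply $\mathcal F^{m,j}$ to $G_A$. This is an admissible choice in $\mathcal R_{\mathrm{EA*}}(\ch^{\otimes n})$. By Fano's inequality and data processing,
\begin{align*}
(1-\eps)\log N-1&\le I(X;B^n),\\
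(1-\eps)\log L-1&\le I(J';G_BB^n)\le I(J';B^n|G_BX)\le I(A_1;B^n|X).
\end{align*}
The last two inequalities follow from the chain rule, since $J'$ is independent of $G_BX$. Put $f(t)=\max\{0,(1-\eps)(t-\delta)-1/n\}$. If $(R,R')$ is achievable, it follows that $(f(R),f(R'))\in\frac1n\mathcal R_{\mathrm{EA*}}(\ch^{\otimes n})$ for all large $n$. Letting $n\to\infty$ and then $\eps,\delta\to0$ completes the proof. \qed

\section{Proof of Theorem~\ref{thm:Q}}\label{app:Q}

\subsection{Achievability Proof}
As before, it suffices to achieve $\mathcal L_{\mathrm{EA*}}(\ch)$. Fix $\varphi_{A_1A_2A}$ and real numbers $q<I(A_1\rangle B)_\omega$ and $\bar q<\frac12I(A_2;B)_\omega$. We construct codes with $|M|=\lceil2^{nq}\rceil$ and $|\bar M|=\lceil2^{n\bar q}\rceil$. Assume that $q>0$; the case of a trivial $M$ is treated at the end.

Let $\ket\phi_{A_1A_2AJ}$ purify $\varphi$, with $|J|\ge|A_1||A_2|$, and let $U:A\to BE$ be a Stinespring isometry of $\ch$. Put
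\[
\ket\omega=U\ket\phi,\qquad F=A_2JE,\qquad G=A_2^n,\qquad \gamma_G=\omega_{A_2}^{\otimes n},\qquad L=|\bar M|^2 .
\]

\subsubsection{Position Search}
Let $T$ be the test of Lemma~\ref{lem:test} for $\omega_{A_2B}$ at rate $2\bar q$. Bob tests $T$ on $G_1B^n,\dots,G_LB^n$ until the first acceptance, as in Appendix~\ref{app:C}. Suppose that $j$ is uniform, that $G_jB^n$ is in a state $\rho$, and that the other $G_i$ are independently in the state $\gamma$. The probability that Bob misses $j$ is linear in $\rho$, so it equals $\Tr\Lambda\rho$ for a fixed operator $0\preceq\Lambda\preceq\one$ on $GB^n$. Since $L-1\le3\cdot2^{2n\bar q}$, Lemmas~\ref{lem:sen} and~\ref{lem:test} give
\begin{equation}\label{eq:Lam}
\Tr\Lambda\omega_{A_2B}^{\otimes n}\le
2\sqrt{(L-1)\Tr T(\gamma\otimes\omega_B^{\otimes n})+\Tr(\one-T)\omega_{A_2B}^{\otimes n}}\longrightarrow0 .
\end{equation}

\subsubsection{Code Construction}
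Start with systems $M$ and $K$ of dimension $d=2\lceil2^{nq}\rceil$. By Lemma~\ref{lem:dec} and \eqref{eq:Lam}, the sum of the two nonnegative quantities below has vanishing expectation. Hence we can fix $Z$ so that $\ket\chi=Z\ket\omega^{\otimes n}$ satisfies
\begin{equation}\label{eq:Z}
\big\|\chi_{KF^n}-\pi_K\otimes\omega_F^{\otimes n}\big\|_1\le\eta,\qquad
\bra\chi\Lambda\ket\chi\le\eta,
\end{equation}
where $\eta=\eta_n\to0$.

Let $\ket\gamma_{G'G}$ purify $\gamma$, with $|G'|=|G|$, and let $\ket\zeta_{F^nF'}$ purify $\omega_F^{\otimes n}$, with $|F'|\ge|B|^n$. Since $G$ is part of $F^n$, the first bound in \eqref{eq:Z} also gives $\|\chi_{KG}-\pi_K\otimes\gamma\|_1\le\eta$. Moreover, $\chi_{KG}$ is a marginal of the vector $Z\ket\phi^{\otimes n}$. Applying \eqref{eq:uhl} once to $KG$ and once to $KF^n$, we obtain isometries $V:MG'\to A^nJ^n$ and $W:B^n\to MF'$ with
\begin{equation}\label{eq:VW}
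\big\|V\ket\Phi_{MK}\ket\gamma-Z\ket\phi^{\otimes n}\big\|\le\sqrt\eta,\qquad
\big\|W\ket\chi-\ket\Phi_{MK}\ket\zeta\big\|\le\sqrt\eta .
\end{equation}
The dimension condition for $V$ holds for large $n$, because $q<\log|A_1|$.

Let $C=U^{\otimes n}V(\one_M\otimes\ket\gamma)$, an isometry from $M$ to $B^nF^n$, and define two operators with domain $M$,
\[
Y_1=WC-\one_M\otimes\ket\zeta,\qquad Y_2=\sqrt\Lambda\,C .
\]
By \eqref{eq:VW}, $\|C\ket\Phi-\ket\chi\|\le\sqrt\eta$. Together with the second bounds in \eqref{eq:VW} and \eqref{eq:Z}, this gives $\|Y_i\ket\Phi\|\le2\sqrt\eta$ for $i=1,2$. Thus the positive operator $Y_1^\dagger Y_1+Y_2^\dagger Y_2$ has trace at most $8\eta d$, and its $d/2$ smallest eigenvalues are at most $16\eta$. Restrict $M$ to the span of the corresponding eigenvectors. Now $|M|=\lceil2^{nq}\rceil$, and every pure state $\theta_{MK}$, with any reference $K$, satisfies
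\begin{equation}\label{eq:worst}
\|Y_1\ket\theta\|^2+\|Y_2\ket\theta\|^2\le16\eta .
\end{equation}

\subsubsection{Encoding}
The parties share $L$ copies of $\ket\gamma$ and one maximally entangled state of rank $|\bar M|$. Alice performs the teleportation measurement \cite{Tele} on $\bar M$ and her half of the latter. Its outcome $j\in[1:L]$ is uniform, whatever the input. She applies $V$ to $M$ and her half $G'_j$ of copy $j$, discards $J^n$, and transmits $A^n$. Given $j$, the systems $KB^nG_jJ^nE^n$ are in the state $C\ket\theta$. This state is in product with the unused copies and with the teleportation registers.

\subsubsection{Decoding without Assistance}
Bob applies $W$ and discards $F'$. For every $j$, the vector $WC\ket\theta$ is within $4\sqrt\eta$ of $\ket\theta\ket\zeta$, by \eqref{eq:worst}. For unit vectors $\frac12\|a-b\|_1\le\|\ket a-\ket b\|$, so the error is at most $4\sqrt\eta$.

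\subsubsection{Decoding with Entanglement Assistance}
Bob runs the position search and applies the teleportation correction for the index that he finds. He misses $j$ with probability $\|Y_2\ket\theta\|^2\le16\eta$. Otherwise, he recovers $\xi_{\bar M\bar K}$ exactly. The error is thus at most $16\eta$.

Finally, if $q\le0$, then $M$ is trivial and no isometries are needed. The parties share copies of $\ket\phi^{\otimes n}$ in place of $\ket\gamma$, with Bob holding $G$, and Alice transmits the system $A^n$ of copy $j$. The error is then bounded by \eqref{eq:Lam}.

\subsection{Converse Proof}
Take a code of length $n$ and error at most $\eps<\frac12$, and give it the input $\Phi_{MK}\otimes\Phi_{\bar M\bar K}$. Set $A_1=K$ and $A_2=\bar KG_B$. We use the continuity bound of \cite{Winter}: if two states of a system $CD$ are within $\eps$ in the distance $\frac12\|\cdot\|_1$, their conditional entropies $H(C|D)$ differ by at most $2\eps\log|C|+2$. Together with data processing, it gives
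\begin{align*}
(1-2\eps)\log|M|-2&\le I(K\rangle B^n)=I(A_1\rangle B^n),\\
2(1-\eps)\log|\bar M|-2&\le I(\bar K;G_BB^n)=I(\bar K;B^n|G_B)\le I(A_2;B^n),
\end{align*}
where the equality in the second line holds because $\bar K$ and $G_B$ are independent. By Remark~\ref{rem:min}, the first bound also holds with $H(A_1|A_2)$ on the right.

Put $g(t)=\max\{0,(1-2\eps)(t-\delta)-2/n\}$. If $(Q,Q')$ is achievable, then for all large $n$ the pair with guaranteed rate $g(Q)$ and assisted rate $g(Q+Q')$ belongs to $\frac1n\mathcal L_{\mathrm{EA*}}(\ch^{\otimes n})$. When $g(Q)=0$, take $A_1$ trivial instead of $A_1=K$. Letting $n\to\infty$ and then $\eps,\delta\to0$ completes the proof. \qed

\end{document}
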